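# Sharp deviations of the stochastic regret; Application to probabilistic forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast rate stochastic regret bounds take the form $\frac{d}{2\gamma}\log T+\frac1\lambda\log(1/\delta)+C$. We determine which pairs $(\gamma,\lambda)$ can occur. Consider $\alpha$-stochastically exp-concave losses with gradients bounded by $G$, a convex body of diameter $D$ in $\mathbb R^d$, gradient feedback, and a competitor fixed in advance. Up to the boundary, the achievable pairs are exactly those with $\gamma+\lambda<\alpha$ and $\lambda<\lambda_c$, where $\lambda_c$ is determined by $\alpha$ and $GD$. One algorithm achieves all of them without knowing $\alpha$ or $\delta$. The minimax regret at level $\delta=T^{-a}$ is asymptotic to $\alpha^{-1}(\sqrt{d/2}+\sqrt a)^2\log T$ whenever $0<a\le 9d/(2(\alpha GD)^2)$. We also prove a large deviation version of Rissanen's lower bound for regular iid models. It is attained, up to an explicit level, when the log-densities have two bounded derivatives. The Krichevsky–Trofimov forecaster does not attain it.

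**Keywords** Stochastic online learning, large deviations, minimax quantiles, probabilistic forecasting.

## 1 Introduction

In Stochastic Online Convex Optimization (SOCO), introduced by Wintenberger (2021), predictions $x_t$ are assessed through the conditional risks $L_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$ of random losses $\ell_t$. The stochastic regret against $x$ is
$$R_T(x)=\sum_{t=1}^T\big(L_t(x_t)-L_t(x)\big).$$
The usual regret can be bounded on every sequence. The stochastic regret is unobserved and has genuine deviations. Under stochastic exp-concavity with constant $\alpha$, the Online Newton Step (ONS) satisfies
$$\mathbb P\Big(R_T(x)>\frac d{2\gamma}\log T+\frac1\lambda\log\frac1\delta+C\Big)\le\delta \tag{1}$$
with $\gamma=\alpha/2$ and $1/\lambda$ of order $1/\alpha+\alpha(GD)^2$.

The proof of (1) divides the curvature $\alpha$ in two. One part pays for learning $x$, and the other pays for the fluctuations of a martingale. We ask whether this division comes from the proof or from the problem. It comes from the problem: no algorithm can have $\gamma+\lambda>\alpha$, even for iid losses. Thus at level $\delta=T^{-a}$ the square roots of the two costs add up, rather than the costs themselves.

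**Related works.** Mahdavi et al. (2015) and Mehta (2017) obtained fast rates with high probability for iid exp-concave losses. The conversion of van der Hoeven et al. (2023) covers improper learners, with a factor 2 in front of the regret. The revised version of the SOCO paper (Wintenberger, 2024) allows sub-gaussian gradients, with coefficients $3d/(2\alpha)$ and $18/\alpha+4\alpha(GD)^2/9$ in the bounded case. These works do not identify the optimal coefficients.

For the logarithmic score, the sharp expected cost $\frac d2\log T$ goes back to Rissanen (1984) and Clarke and Barron (1990). The closest work on its deviations is that of Lattimore et al. (2013), who bound the cumulative conditional Kullback–Leibler (KL) divergence of Bayes mixtures over countable classes. Minimax quantiles of a final estimation error are studied by Ma et al. (2024), and failure exponents of a stochastic subgradient method by van Parys (2026). To our knowledge, the optimal deviations of a cumulative logarithmic regret were unknown, even for iid Bernoulli observations.

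Several tools are borrowed. Our first lower bound combines Rissanen's counting argument, in the spirit of Merhav and Feder (1995), with a change of measure of the kind used for channels with feedback (Haroutunian, 1977). A squared difference of square roots, valid on one side of a critical rate, also describes very noisy channels (Gallager, 1968). Our algorithm builds on Prod (Cesa-Bianchi et al., 2007) and Soft-Bayes (Orseau et al., 2017). It mixes learning rates as Squint and MetaGrad do (Koolen and van Erven, 2015; van Erven and Koolen, 2016). Treating coarse and fine scales differently is an idea from online chaining (Gaillard and Gerchinovitz, 2015).

**Our contributions.** We first characterize (1) under bounded gradients and stochastic exp-concavity, for a fixed competitor. Let $\lambda_c$ be the positive root of
$$e^{\lambda GD}=1+\lambda GD+\lambda\alpha(GD)^2/2 . \tag{2}$$
One algorithm achieves every pair with $\gamma+\lambda<\alpha$ and $\lambda<\lambda_c$ (Theorem 5). Every pair achieved with gradient feedback satisfies $\gamma+\lambda\le\alpha$ and $\lambda\le\lambda_c$ (Corollary 8 and Theorem 9). We deduce the exact minimax regret at level $T^{-a}$ for $a$ below a critical value, also among algorithms that know $T$ and $\delta$.

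We then consider the logarithmic score. Fix any forecaster in a regular iid model of dimension $d$. For almost every parameter and every $\rho>d/2$, its cumulative KL divergence exceeds $\rho\log T$ with probability at least
$$T^{-(\sqrt\rho-\sqrt{d/2})^2-o(1)}$$
(Theorem 10). For log-densities with two bounded derivatives, our algorithm attains this exponent up to an explicit value of $\rho$. Its guarantee extends to misspecified and non-stationary time series (Theorem 11).

The dimension is fixed throughout. The algorithm is meant to establish what is statistically possible, and we claim no computational efficiency for it.

## 2 Preliminaries and assumptions

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter $D$. An *environment* is a filtration $(\mathcal F_t)$ with adapted losses $(\ell_t)$. The prediction $x_t\in\mathcal K$ is $\mathcal F_{t-1}$-measurable, and the law of $\ell_t$ may depend on it. We write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and use the two conditions of Wintenberger (2021).

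**(H1)** The losses are continuously differentiable and $\sup_{x\in\mathcal K}\|\nabla\ell_t(x)\|\le G$.

**(H2)** For some $\alpha>0$, all $t\ge1$ and all $x,y\in\mathcal K$,
$$L_t(y)\le L_t(x)+\nabla L_t(y)^\top(y-x)-\frac\alpha2\,\mathbb E_{t-1}\big[(\nabla\ell_t(y)^\top(y-x))^2\big].$$

An algorithm has *gradient feedback* if it observes only $g_t=\nabla\ell_t(x_t)$, and *full information* if it observes $\ell_t$. The lower bounds allow independent randomization. The competitor $x$ is always non-random.

**Definition 1.** *An algorithm achieves $(\gamma,\lambda)\in(0,\infty)^2$ if there is $C$ such that (1) holds for all $T\ge1$, $0<\delta<1$, $x\in\mathcal K$ and all environments satisfying (H1) and (H2). The minimax regret at level $\delta$ is*
$$\mathcal R_T(\delta)=\inf_{\text{algorithms}}\ \sup_{\text{environments},\,x}\ \inf\{u:\mathbb P(R_T(x)>u)\le\delta\},$$
*where the algorithms may depend on $T$, $\delta$ and $\alpha$.*

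**Proposition 1.** *Equation (2) has a unique positive root, and $\alpha/(1+\alpha GD/3)\le\lambda_c<\alpha$. If $0<\lambda<\lambda_c$, then*
$$e^{-\lambda r}<1-\lambda r+\lambda\alpha r^2/2,\qquad 0<|r|\le GD. \tag{3}$$
*If $\lambda>\lambda_c$, the opposite strict inequality holds at $r=-GD$.*

**Proof.** The function $\chi(z)=2(e^z-1-z)/z^2=2\int_0^1(1-s)e^{sz}\,ds$ is positive and increasing. Equation (2) reads $\lambda\chi(\lambda GD)=\alpha$, and (3) reads $\lambda\chi(-\lambda r)<\alpha$. The power series gives $\chi(z)>1$ for $z>0$ and $\chi(z)\le(1-z/3)^{-1}$ for $0<z<3$. $\square$

We use Ville's inequality: a non-negative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$.

## 3 Two-scale aggregation achieves the optimal trade-off

### 3.1 A surrogate with a bounded correction

For $0<\kappa\le1/6$ define
$$f_\kappa(z)=\max\{\log(1+z),\ z-\kappa\},\qquad z\in\mathbb R,$$
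with $\log(1+z)=-\infty$ for $z\le-1$. Near zero, $f_\kappa$ has the usual second order correction. Far from zero the correction is only $\kappa$, which leaves nearly all the curvature to control the deviations.

Since $\log2-1/2>1/6$, we have $f_\kappa(z)=z-\kappa$ on a neighborhood of $(-\infty,-1/2]$. It follows that:

- $f_\kappa$ is increasing with slopes in $(0,2]$;
- $z-f_\kappa(z)$ is 1-Lipschitz;
- $f_\kappa(z)+2z^2$ is convex, being locally a maximum of convex functions.

**Proposition 2.** *Let $q$ be continuous on a compact interval $J\ni0$, with $q(r)=r-\alpha r^2/2+o(r^2)$ at zero. Let $\gamma,\lambda>0$ satisfy $\gamma+\lambda<\alpha$ and*
$$e^{-\lambda r}<1-\lambda q(r),\qquad r\in J\setminus\{0\}.$$
*Then for every small enough $\kappa$ and every adapted $J$-valued sequence $(r_t)$, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\mathbb E_{t-1}[q(r_t)]\le\frac1\gamma\sum_{t=1}^Tf_\kappa(\gamma r_t)+\frac1\lambda\log\frac1\delta\qquad\text{for all }T\ge1.$$

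**Proof.** We have $(1+\gamma r)^{-\lambda/\gamma}=1-\lambda r+\lambda(\lambda+\gamma)r^2/2+o(r^2)$. Hence there is $r_0>0$ such that $(1+\gamma r)^{-\lambda/\gamma}\le1-\lambda q(r)$ for $|r|\le r_0$. On the compact set $J\cap\{|r|\ge r_0\}$, the function $e^{\lambda r}(1-\lambda q(r))$ is bounded below by a constant larger than 1, hence by $e^{\lambda\kappa/\gamma}$ for small $\kappa$. Using one branch of $f_\kappa$ in each region gives
$$e^{-(\lambda/\gamma)f_\kappa(\gamma r)}\le1-\lambda q(r),\qquad r\in J.$$
Thus $\mathbb E_{t-1}[e^{-(\lambda/\gamma)f_\kappa(\gamma r_t)}]\le e^{-\lambda\mathbb E_{t-1}[q(r_t)]}$. Apply Ville's inequality to the product of the ratios. $\square$

### 3.2 The algorithm

We describe the algorithm in a form that also covers forecasting. Fix a bounded open convex set $\Theta\subset\mathbb R^d$ and $\Gamma\ge1$. At step $t$ the algorithm outputs a probability measure $\mu_t$ on $\Theta$. It then receives a $C^2$ function $r_t$ on $\Theta$ such that
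$$\int r_t\,d\mu_t=0,\qquad |r_t|,\ \|\nabla r_t\|,\ \|\nabla^2r_t\|\le\Gamma. \tag{4}$$

Write $B(z,\beta)$ for a closed ball. An *expert* is a tuple $j=(\gamma_j,\kappa_j,z_j,\beta_j)$ with rational entries such that
$$\gamma_j>0,\qquad0<\kappa_j\le\tfrac16,\qquad0<\beta_j\le\frac{\kappa_j}{16\gamma_j\Gamma},\qquad B(z_j,2\beta_j)\subset\Theta .$$
Let $\nu_j$ be the uniform distribution on $B(z_j,2\beta_j)$, and put $\tau_j=\kappa_j/(2(1+\gamma_j\Gamma)^2)$. Expert $j$ learns at rate $\gamma_j$ inside its ball. It competes with the other experts at the much smaller rate $\tau_j\gamma_j$.

> **Algorithm 1: Two-scale aggregation**
>
> **Initialization:** weights $\pi_j>0$ with $\sum_j\pi_j=1$, and $W_{0,j}\equiv1$.
>
> **Predict:** with $Z_{t-1,j}=\int W_{t-1,j}\,d\nu_j$,
> $$\mu_t(dx)\ \propto\ \sum_j\pi_j\tau_j\gamma_j\,Z_{t-1,j}^{\tau_j-1}\,W_{t-1,j}(x)\,\nu_j(dx).$$
>
> **Observe:** $r_t$.
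>
> **Recursion:** $W_{t,j}(x)=W_{t-1,j}(x)\exp\big(f_{\kappa_j}(\gamma_jr_t(x))\big)$.

**Lemma 3.** *Let $X$ take values in an interval of length at most $\kappa/4$ and have mean $m$. If $0<\tau\le1$, $\tau|m|\le1/2$ and $\tau m^2\le\kappa/2$, then $(\mathbb E[e^{f_\kappa(X)}])^\tau\le1+\tau m$.*

**Proof.** If $f_\kappa(z)=\log(1+z)$ on the whole interval, the left side is $(1+m)^\tau\le1+\tau m$. Otherwise $z-f_\kappa(z)=\kappa$ at some point of the interval, so $z-f_\kappa(z)\ge3\kappa/4$ on all of it. Then $f_\kappa(X)\le m-\kappa/2$, and the left side is at most
$$e^{\tau m-\tau\kappa/2}\le e^{\tau m-\tau^2m^2}\le1+\tau m.\qquad\square$$

**Proposition 4.** *Algorithm 1 is well defined. For all rationals $\gamma>0$ and $0<\kappa\le1/6$, and every compact $\mathcal K\subset\Theta$, there is $C$ such that every sequence satisfying (4) has*
$$\sum_{t=1}^Tf_\kappa(\gamma r_t(x))\le\frac d2\log T+C,\qquad T\ge1,\ x\in\mathcal K .$$

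**Proof.** We show by induction that $\Phi_t=\sum_j\pi_jZ_{t,j}^{\tau_j}\le1$. We have $\Phi_0=1$. If $\Phi_{t-1}\le1$, the normalizing constant of $\mu_t$ is finite because $\tau_j\gamma_j\le1$.

Let $\nu_{t,j}=W_{t-1,j}\nu_j/Z_{t-1,j}$. The oscillation of $\gamma_jr_t$ on $B(z_j,2\beta_j)$ is at most $4\beta_j\gamma_j\Gamma\le\kappa_j/4$, and $|\gamma_jr_t|\le\gamma_j\Gamma$. Lemma 3 under $\nu_{t,j}$ gives
$$Z_{t,j}^{\tau_j}\le Z_{t-1,j}^{\tau_j}\Big(1+\tau_j\gamma_j\int r_t\,d\nu_{t,j}\Big).$$
Multiply by $\pi_j$ and sum over $j$. The linear terms add up to a multiple of $\int r_t\,d\mu_t=0$, so $\Phi_t\le\Phi_{t-1}$. In particular,
$$\log Z_{T,j}\le\tau_j^{-1}\log(1/\pi_j). \tag{5}$$

Now take an expert $j=(\gamma,\kappa,z,\beta)$ and $x\in B(z,\beta)$. Let $x'$ be uniform on $B(x,\beta/\sqrt T)$, a set of $\nu_j$-measure $(4T)^{-d/2}$. By symmetry and (4),
$$|\mathbb E[r_t(x')]-r_t(x)|\le\frac{\Gamma\beta^2}{2T},\qquad|r_t(x')-r_t(x)|\le\frac{\Gamma\beta}{\sqrt T}.$$
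Since $f_\kappa(z)+2z^2$ is convex and the slopes of $f_\kappa$ lie in $(0,2]$, we get
$$\mathbb E[f_\kappa(\gamma r_t(x'))]\ge f_\kappa(\gamma r_t(x))-(\gamma\Gamma+2\gamma^2\Gamma^2)\beta^2/T.$$
Jensen's inequality then yields
$$\log Z_{T,j}\ge\sum_{t=1}^Tf_\kappa(\gamma r_t(x))-\frac d2\log(4T)-(\gamma\Gamma+2\gamma^2\Gamma^2)\beta^2 .$$
Combine this with (5), and cover $\mathcal K$ with finitely many balls $B(z,\beta)$. $\square$

### 3.3 Two-scale aggregation in the SOCO problem

Take for $\Theta$ the open ball of radius $2D$ around a point of $\mathcal K$, and $\Gamma=1+G+4GD$. We handle the constraint with the reduction of Cutkosky and Orabona (2018), in the form given by Cutkosky (2020).

Let $\tilde x_t$ be the mean of $\mu_t$, and predict its Euclidean projection $x_t$ onto $\mathcal K$. Let $n_t$ be the unit vector along $\tilde x_t-x_t$, with $n_t=0$ if $\tilde x_t=x_t$. Give Algorithm 1 the function
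$$r_t(x)=\tilde g_t^\top(\tilde x_t-x),\qquad\tilde g_t=g_t-\min(g_t^\top n_t,0)\,n_t .$$
As $\|\tilde g_t\|\le G$, condition (4) holds. Moreover $\tilde g_t^\top n_t\ge0$, and $n_t^\top(x_t-x)\ge0$ for $x\in\mathcal K$. Therefore
$$g_t^\top(x_t-x)\le r_t(x),\qquad x\in\mathcal K. \tag{6}$$
This algorithm has gradient feedback and depends only on $\mathcal K$ and $G$.

**Theorem 5.** *Let $\gamma,\lambda>0$ satisfy $\gamma+\lambda<\alpha$ and $\lambda<\lambda_c$. There is $C$ such that, in every environment satisfying (H1) and (H2), for all $x\in\mathcal K$ and $0<\delta<1$,*
$$\mathbb P\Big(\exists T\ge1:\ R_T(x)>\frac d{2\gamma}\log T+\frac1\lambda\log\frac1\delta+C\Big)\le\delta .$$

**Proof.** Increasing $\gamma$ slightly, assume that it is rational. Put $q(r)=r-\alpha r^2/2$ and $w_t=g_t^\top(x_t-x)\in[-GD,GD]$. Condition (H2) gives $R_T(x)\le\sum_t\mathbb E_{t-1}[q(w_t)]$. By (3), Proposition 2 applies to $(w_t)$ with some rational $\kappa$. By (6) and monotonicity, $f_\kappa(\gamma w_t)\le f_\kappa(\gamma r_t(x))$. Proposition 4 concludes the proof. $\square$

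**Remark 1.** When $\alpha GD$ is small, ONS is close to optimal if it is tuned to the level. With parameter $\gamma$ and initial matrix $(\gamma D)^{-2}I_d$, it satisfies
$$\sum_{t=1}^T\Big(w_t-\frac\gamma2w_t^2\Big)\le\frac{1+d\log(1+T(\gamma GD)^2)}{2\gamma}$$
(Hazan et al., 2007). Suppose $\alpha GD\le2$ and $\gamma+\lambda\le\alpha e^{-2\alpha GD}$. On $|r|\le GD$, the second derivative of $e^{-\lambda(r-\gamma r^2/2)}$ is at most $\lambda(\gamma+\lambda)e^{2(\gamma+\lambda)GD}\le\lambda\alpha$. This function is therefore at most $1-\lambda q(r)$, and Ville's inequality shows that ONS achieves $(\gamma,\lambda)$. As $\alpha GD\to0$, the best resulting tuning at level $T^{-a}$ is $\gamma\sim\alpha/(1+\sqrt{2a/d})$. The choice $\gamma=\alpha/2$ corresponds to $\delta=T^{-d/2}$.

## 4 No algorithm achieves a better trade-off

### 4.1 Tilting the data toward the predictions

Consider distributions $(P_\theta)$ indexed by an open subset of $\mathbb R^d$, with positive densities $p_\theta$. Write $\mathbb P_\theta$ for the law of an iid sample $(y_t)$.

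**(H3)** The map $\theta\mapsto\log p_\theta(y)$ is $C^1$. Every $\theta_0$ has a neighborhood on which $\|\nabla\log p_\theta(y)\|\le M(y)$, where $\mathbb E_{\theta_0}[e^{cM}]<\infty$ for some $c>0$. The Fisher information $I(\theta_0)$ is invertible.

Regular minimal exponential families satisfy (H3), and so do Student location-scale families.

**Proposition 6.** *Assume (H3) and $I(\theta_0)=I_d$, and let $0<\epsilon<1$. There is $C$ such that the following holds for every small enough closed ball $V$ centered at $\theta_0$. Let $x_t\in V$ be any function of $y_1,\dots,y_{t-1}$ and of an independent randomization. For all $T\ge1$, $u>0$ and $0<b<1$,*
$$\mathbb P_\theta\Big(\frac12\sum_{t=1}^T\|x_t-\theta\|^2>u\Big)\ge C^{-1}e^{-(1+\epsilon)b^2u} \tag{7}$$
*for every $\theta\in V$ outside a set of Lebesgue measure at most $C(u/T)^{d/2}e^{(1+\epsilon)(1-b)^2u}$.*

**Proof.** Put $\eta=\epsilon/2$. We show in Appendix A that, for small $V$,
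$$\mathbb E_z[(p_z/p_x)^\eta]\le\exp\big(\eta(1+\epsilon)\|x-z\|^2/2\big),\qquad x,z\in V. \tag{8}$$
Let $A_\theta=\{\frac12\sum_{t\le T}\|x_t-\theta\|^2\le u\}$. Let $\widehat{\mathbb P}$ be the law under which $y_t$ has conditional distribution $P_{x_t}$; it does not depend on $\theta$. On $A_\theta$, the average of the $x_t$ is within $\sqrt{2u/T}$ of $\theta$. By Fubini's theorem,
$$\int_V\widehat{\mathbb P}(A_\theta)\,d\theta\le\operatorname{Vol}(B(0,1))\,(2u/T)^{d/2}. \tag{9}$$

Fix $\theta$, and call step $t$ *active* if $\frac12\sum_{i\le t}\|x_i-\theta\|^2\le u$. This is known before $y_t$ is drawn. Define two laws by the conditional distribution of $y_t$:

- under $\mathbb Q$, it is $P_{\theta+b(x_t-\theta)}$ at active steps and $P_\theta$ otherwise;
- under $\mathbb P'$, it is $P_{x_t}$ at active steps and $P_\theta$ otherwise.

The randomization keeps its distribution under all these laws. On $A_\theta$ every step is active, so $\mathbb P'(A_\theta)=\widehat{\mathbb P}(A_\theta)$.

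The sum of $\frac12\|x_t-\theta\|^2$ over active steps never exceeds $u$. Successive conditioning and (8) therefore give
$$\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P_\theta}\Big)^\eta\Big]\le e^{\eta(1+\epsilon)b^2u},\qquad\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P'}\Big)^\eta\Big]\le e^{\eta(1+\epsilon)(1-b)^2u}.$$
For any event $F$ and any law $\mathbb P$ equivalent to $\mathbb Q$, Hölder's inequality gives
$$\mathbb P(F)\ge\mathbb Q(F)^{1+1/\eta}\big(\mathbb E_{\mathbb Q}[(d\mathbb Q/d\mathbb P)^\eta]\big)^{-1/\eta}.$$
If $\mathbb Q(A_\theta^c)\ge1/2$, we obtain (7). Otherwise $\mathbb Q(A_\theta)\ge1/2$, and then $\widehat{\mathbb P}(A_\theta)\ge2^{-1-1/\eta}e^{-(1+\epsilon)(1-b)^2u}$. By (9) and Markov's inequality, the set of such $\theta$ has at most the stated measure. $\square$

### 4.2 The constraint $\gamma+\lambda\le\alpha$

**Theorem 7.** *For every $a>0$,*
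$$\liminf_{T\to\infty}\frac{\mathcal R_T(T^{-a})}{\log T}\ge\frac1\alpha\big(\sqrt{d/2}+\sqrt a\big)^2 .$$
*This holds with full information, and already for iid quadratic losses.*

**Proof.** Translate $\mathcal K$ so that $0$ is an interior point. Under $P_\theta$, let $y\in\{-1,1\}^d$ have independent coordinates and mean $\theta$. Then (H3) holds and $I(0)=I_d$. Consider
$$\ell_t(x)=\frac h2\|x\|^2-\sigma x^\top y_t,\qquad h=(1+\epsilon)\alpha\sigma^2 .$$
Choose $\sigma$ so small that $hD+\sigma\sqrt d\le G$ and $h^2D^2\le\epsilon\sigma^2$. Choose $V$ in Proposition 6 so small that the risk minimizer $x_\theta=\sigma\theta/h$ lies in $\mathcal K$ for all $\theta\in V$.

Condition (H1) holds. The risk has Hessian $hI_d$, and for $x\in\mathcal K$,
$$\alpha\,\mathbb E_\theta[(\nabla\ell_t(x)^\top v)^2]\le\alpha(\sigma^2+h^2D^2)\|v\|^2\le h\|v\|^2 ,$$
so (H2) holds too. Let $x_t'$ be the projection of $hx_t/\sigma$ onto $V$. Then
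$$R_T(x_\theta)=\frac h2\sum_{t=1}^T\|x_t-x_\theta\|^2\ge\frac1{(1+\epsilon)\alpha}\cdot\frac12\sum_{t=1}^T\|x_t'-\theta\|^2 .$$

Fix $0<\rho<(\sqrt{d/2}+\sqrt a)^2$ and $b=\sqrt a/(\sqrt{d/2}+\sqrt a)$. For small $\epsilon$ we have $(1+\epsilon)b^2\rho<a$ and $(1+\epsilon)(1-b)^2\rho<d/2$. Apply Proposition 6 with $u=\rho\log T$. For $T$ large, uniformly over algorithms, the exceptional set does not cover $V$ and the right side of (7) exceeds $T^{-a}$. Hence $\mathcal R_T(T^{-a})\ge\rho\log T/((1+\epsilon)\alpha)$. Let $\epsilon$ decrease to zero and then $\rho$ increase. $\square$

**Corollary 8.** *Every achievable pair satisfies $\gamma+\lambda\le\alpha$. Moreover, with either kind of feedback,*
$$\lim_{T\to\infty}\frac{\mathcal R_T(T^{-a})}{\log T}=\frac1\alpha\big(\sqrt{d/2}+\sqrt a\big)^2\qquad\text{for }0<a\le a_c:=\frac d2\Big(\frac{\lambda_c}{\alpha-\lambda_c}\Big)^2 ,$$
*and $a_c\ge9d/(2(\alpha GD)^2)$. The algorithm of Theorem 5 attains the limit for all these $a$ at once.*

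**Proof.** If $(\gamma,\lambda)$ is achieved, Theorem 7 with $a=d\lambda^2/(2\gamma^2)$ gives
$$\frac{d(\gamma+\lambda)}{2\gamma^2}=\frac d{2\gamma}+\frac a\lambda\ge\frac{d(\gamma+\lambda)^2}{2\alpha\gamma^2},$$
which is the first claim.

Next, the minimum of $d/(2(\alpha-\lambda))+a/\lambda$ over $0<\lambda<\alpha$ is $\alpha^{-1}(\sqrt{d/2}+\sqrt a)^2$. It is reached when $\lambda/(\alpha-\lambda)=\sqrt{2a/d}$, and this $\lambda$ is at most $\lambda_c$ exactly when $a\le a_c$. Theorem 5 then matches Theorem 7. The bound on $a_c$ follows from Proposition 1. $\square$

### 4.3 The constraint $\lambda\le\lambda_c$

The second constraint comes from large gradients that occur rarely.

**Theorem 9.** *Every pair achieved by an algorithm with gradient feedback satisfies $\lambda\le\lambda_c$.*

**Proof.** Suppose that $(\gamma,\lambda)$ is achieved with $\lambda>\lambda_c$, and fix $\lambda'\in(\lambda_c,\lambda)$. Integrating (1) shows that, in every admissible environment,
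$$\mathbb E[R_T(x)]\le O(\log T),\qquad\log\mathbb E[e^{\lambda'R_T(x)}]\le O(\log T). \tag{10}$$
By Proposition 1 and continuity, there are $0<H<GD$ and $\alpha'>\alpha$ such that
$$k:=1+\lambda'H+\lambda'\alpha'H^2/2<e^{\lambda'H}. \tag{11}$$

Choose $x^0,x^1\in\mathcal K$ at distance $D$, and set $s(x)=(x^1-x^0)^\top(x-x^0)/D^2$. Then $s(x)\in[0,1]$ on $\mathcal K$ and $\|\nabla s\|=1/D$. Write $s_t=s(x_t)$. For a small $p>0$, put $h=\alpha'pH^2$ and $\xi_t=H(b_t-p)$, where the $b_t\in\{0,1\}$ are iid. We compare two environments.

- Under $\mathbb Q$, the $b_t$ have mean $p$ and $\ell_t(x)=\xi_ts(x)+\frac h2s(x)^2$.
- Under $\mathbb P$, the $b_t$ have mean $p/k$ and $\ell_t(x)=(\xi_t+hs_t)(s(x)-s_t)+\frac h{2k}(s(x)-s_t)^2$.

In both, the derivative of the loss with respect to $s$ is $Hb_t+O(p)$, uniformly on $\mathcal K$. So (H1) holds for small $p$. The conditional second moment of this derivative is $pH^2+O(p^2)$ under $\mathbb Q$ and $pH^2/k+O(p^2)$ under $\mathbb P$. The curvatures are $h$ and $h/k$. As $\alpha'>\alpha$, (H2) holds in both environments for small $p$.

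In both, the observed gradient is $(\xi_t+hs_t)\nabla s$. The predictions are therefore the same functions of $(b_t)$ and of the randomization.

Under $\mathbb Q$, the regret against $x^0$ is $\frac h2\sum_ts_t^2$. By (10) and the Cauchy–Schwarz inequality, $\mathbb E_{\mathbb Q}[\sum_ts_t]=o(T)$.

Put $m=-\mathbb E_{\mathbb P}[\xi_t]=pH(1-1/k)$. In the second environment, the regret against $x^1$ is
$$R=\sum_{t=1}^T\Big((m-hs_t)(1-s_t)-\frac h{2k}(1-s_t)^2\Big)\ge T\Big(m-\frac h{2k}\Big)-(m+h)\sum_{t=1}^Ts_t .$$
The Donsker–Varadhan inequality gives
$$\lambda'\,\mathbb E_{\mathbb Q}[R]\le T\,\mathrm{KL}\big(\mathrm{Ber}(p),\mathrm{Ber}(p/k)\big)+\log\mathbb E_{\mathbb P}[e^{\lambda'R}].$$
Divide by $T$, use (10), and let $T\to\infty$. We obtain
$$\lambda'\Big(m-\frac h{2k}\Big)\le p\Big(\log k-1+\frac1k\Big)+O(p^2).$$
By the definition of $k$, the left side equals $p(\lambda'H-1+1/k)$. Dividing by $p$ and letting $p\to0$ gives $\lambda'H\le\log k$, which contradicts (11). $\square$

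Theorem 5, Corollary 8 and Theorem 9 together show that the closure in $(0,\infty)^2$ of the set of pairs achievable with gradient feedback is
$$\{(\gamma,\lambda):\ \gamma+\lambda\le\alpha,\ \lambda\le\lambda_c\}.$$

## 5 Examples

### 5.1 A large deviation version of Rissanen's bound

A forecaster outputs an arbitrary distribution $\widehat P_t$, depending on $y_1,\dots,y_{t-1}$. For iid observations from $P_\theta$ and the logarithmic score, its stochastic regret is
$$R_T(\theta)=\sum_{t=1}^T\mathrm{KL}(P_\theta,\widehat P_t).$$

**Theorem 10.** *Assume (H3) and fix any forecaster. For Lebesgue almost every $\theta$ and all $\rho>d/2$,*
$$\liminf_{T\to\infty}\frac{\log\mathbb P_\theta(R_T(\theta)>\rho\log T)}{\log T}\ge-\big(\sqrt\rho-\sqrt{d/2}\big)^2 .$$

**Proof.** Fix rationals $\rho>d/2$ and $0<\epsilon<1/2$, and a point $\theta_0$. Appendix B provides local $C^1$ coordinates with $I(\theta_0)=I_d$ and, for every small ball $V$, a map $\widehat P\mapsto x(\widehat P)\in V$ such that
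$$\tfrac12\|x(\widehat P)-\theta\|^2\le(1+\epsilon)\,\mathrm{KL}(P_\theta,\widehat P),\qquad\theta\in V. \tag{12}$$

Apply Proposition 6 to $x_t=x(\widehat P_t)$, with horizon $2^n$ and $u=(1+\epsilon)\rho\log2^{n+1}$. Choose $b\in(0,1)$ such that $(1+\epsilon)^2(1-b)^2\rho=d/2-\epsilon$. The exceptional sets have measures $O(n^{d/2}2^{-\epsilon n})$. By the Borel–Cantelli lemma, almost every $\theta\in V$ satisfies (7) for all large $n$.

Since $R_T(\theta)$ is non-decreasing in $T$, the event in (7) implies $R_T(\theta)>\rho\log T$ for $2^n\le T\le2^{n+1}$. The limit inferior is therefore at least
$$-(1+\epsilon)^2b^2\rho=-\big((1+\epsilon)\sqrt\rho-\sqrt{d/2-\epsilon}\big)^2 .$$
Cover the parameter set by countably many such neighborhoods and let $\epsilon\to0$. Monotonicity extends the result to all real $\rho>d/2$. $\square$

### 5.2 Probabilistic forecasting of time series

Now let $(y_t)$ be an arbitrary adapted process. At step $t$ we know positive, $\mathcal F_{t-1}$-measurable densities $p_{t,x}$, indexed by a bounded open convex set $\Theta\subset\mathbb R^d$.

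**(H4)** The maps $x\mapsto\log p_{t,x}(y)$ are $C^2$, with gradients and Hessians bounded uniformly in $t,x,y$ by a known constant.

Under (H4) there is $U>1$ such that $p_{t,x}\le Up_{t,x'}$ for all $x,x'$. Student AR-ARCH forecasters satisfy (H4) when the regressors are clipped and the scale is bounded away from zero.

Run Algorithm 1 with the forecast and feedback
$$\widehat p_t=\int p_{t,x}\,\mu_t(dx),\qquad r_t(x)=\frac{p_{t,x}(y_t)}{\widehat p_t(y_t)}-1 .$$
Condition (4) holds for a known $\Gamma$. The stochastic regret is $R_T(x)=\sum_t\mathbb E_{t-1}[\log(1+r_t(x))]$.

Let $\lambda_U$ be the positive root of $1-e^{-\lambda(U-1)}=\lambda\log U$. It is unique and lies in $(0,1)$. Indeed, $(1-e^{-\lambda(U-1)})/\lambda$ decreases from $U-1>\log U$ and is below $\log U$ at $\lambda=1$.

**Theorem 11.** *Assume (H4). Let $\gamma,\lambda>0$ satisfy $\gamma+\lambda<1$ and $\lambda<\lambda_U$, and let $\mathcal K\subset\Theta$ be compact. There is $C$ such that, whatever the law of $(y_t)$, for all $x\in\mathcal K$ and $0<\delta<1$,*
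$$\mathbb P\Big(\exists T\ge1:\ R_T(x)>\frac d{2\gamma}\log T+\frac1\lambda\log\frac1\delta+C\Big)\le\delta .$$
*Suppose further that $p_{t,x}=p_x$ has invertible Fisher information. Then, for almost every $\theta\in\Theta$ and all $d/2<\rho\le d/(2(1-\lambda_U)^2)$, this forecaster satisfies*
$$\lim_{T\to\infty}\frac{\log\mathbb P_\theta(R_T(\theta)>\rho\log T)}{\log T}=-\big(\sqrt\rho-\sqrt{d/2}\big)^2 .$$

**Proof.** We apply Proposition 2 with $q(r)=\log(1+r)$, $\alpha=1$ and $J=[1/U-1,U-1]$. We must check that
$$\varphi(r)=\frac{1-e^{-\lambda r}}\lambda-\log(1+r)>0,\qquad r\in J\setminus\{0\}.$$
The derivative $\varphi'$ has the sign of $\log(1+r)-\lambda r$. It is negative on $(-1,0)$, and positive then negative on $(0,\infty)$. Since $\varphi(0)=0$ and $\varphi(U-1)>0$, the check is complete. Propositions 2 and 4, with rational $\gamma$ and $\kappa$ as in Theorem 5, give the first claim.

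That claim bounds the limit superior by $-\lambda(\rho-d/(2\gamma))$ whenever $\rho>d/(2\gamma)$. Let $\gamma$ increase to $\sqrt{d/(2\rho)}$ and $\lambda$ increase to $1-\sqrt{d/(2\rho)}$, which is at most $\lambda_U$. The resulting bound matches Theorem 10. $\square$

### 5.3 The optimal gaussian forecaster overreacts

The model $P_\theta=\mathcal N(\theta,I_d)$ satisfies (H3) but not (H4). Here Theorem 10 is sharp for every $\rho$, and it suffices to inflate the gain of the sample mean. The computation is of the kind familiar from risk-sensitive filtering (Whittle, 1990).

**Proposition 12.** *Let $\rho>d/2$, $c=\sqrt{2\rho/d}$ and $\epsilon>0$. For $n$ large enough, the forecaster $\mathcal N(x_t,I_d)$ with $x_1=0$ and $x_{t+1}=x_t+\frac c{t+n}(y_t-x_t)$ satisfies, for every $\theta$,*
$$\limsup_{T\to\infty}\frac{\log\mathbb P_\theta(R_T(\theta)>\rho\log T)}{\log T}\le-\big(\sqrt\rho-\sqrt{d/2}\big)^2+\epsilon .$$

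**Proof.** Put $v_t=x_t-\theta$, $k=(c-1)/c^2$ and $N=t+n$. Let $V_t=kN\|v_t\|^2/2$ and $\omega_t=kc^2(N+1)/N^2=(c-1)/N+O(N^{-2})$. A gaussian integral gives
$$\mathbb E_{t-1}[e^{V_{t+1}}]=(1-\omega_t)^{-d/2}\exp\Big(\frac{k(N+1)(1-c/N)^2}{1-\omega_t}\cdot\frac{\|v_t\|^2}2\Big).$$
The first fraction in the exponent equals $kN-(1-1/c)+O(1/N)$. So for $0<\lambda<1-1/c$ and $n$ large,
$$\mathbb E_{t-1}\big[e^{V_{t+1}+\lambda\|v_t\|^2/2}\big]\le(1-\omega_t)^{-d/2}e^{V_t}.$$
As $R_T(\theta)=\frac12\sum_t\|v_t\|^2$, we get $\mathbb E_\theta[e^{\lambda R_T(\theta)}]=O(T^{d(c-1)/2})$. Apply Markov's inequality with $\lambda$ close to $1-1/c$, and note that $(1-1/c)\rho-d(c-1)/2=(\sqrt\rho-\sqrt{d/2})^2$. $\square$

### 5.4 The Krichevsky–Trofimov forecaster has suboptimal deviations

For iid Bernoulli observations, Krichevsky and Trofimov (1981) forecast $x_t=(1/2+\sum_{i<t}y_i)/t$. Its expected regret has the optimal leading term $\frac12\log T$. Its deviations are those of a quadratic functional of an Ornstein–Uhlenbeck process in logarithmic time (compare Bryc and Dembo, 1997). We prove the direction that we need.

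**Proposition 13.** *For every $\theta\in(0,1)$ and $\rho>1/2$, this forecaster satisfies*
$$\liminf_{T\to\infty}\frac{\log\mathbb P_\theta(R_T(\theta)>\rho\log T)}{\log T}\ge-\frac{(\rho-1/2)^2}{4\rho}>-\big(\sqrt\rho-\sqrt{1/2}\big)^2 .$$
*The same holds if $x_t$ is projected onto an interval containing $\theta$ in its interior.*

**Proof.** Put $v_t=x_t-\theta$ and $\sigma^2=\theta(1-\theta)$. Take $\rho'>\rho$ and define $b\in(0,1/2)$ by $\rho'=1/(2(1-2b))$. Under a law $\mathbb Q$, let $y_t$ have conditional mean $\theta+bv_t$. Then
$$(t+1)v_{t+1}=(t+b)v_t+\xi_t ,$$
where the $\xi_t$ are bounded martingale differences with conditional variances $\sigma^2+O(|v_t|)$.

In the solution for $tv_t$, the coefficient of $\xi_i$ is at most $(t/i)^b$ and the initial term is $O(t^b)$. Burkholder's inequality gives $\|v_t\|_{L^4(\mathbb Q)}=O(t^{-1/2})$. Squaring the recursion gives
$$(t+1)v_{t+1}^2-tv_t^2=-(1-2b)v_t^2+\frac{(1-b)^2v_t^2+2(t+b)v_t\xi_t+\xi_t^2}{t+1}.$$
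Summing, we find that $\sum_{t\le T}v_t^2/(2\sigma^2)=\rho'\log T+O(\sqrt{\log T})$ in $L^1(\mathbb Q)$.

With or without projection, the $t$-th term of $R_T(\theta)$ is at least $v_t^2/(2\sigma^2)-C|v_t|^3$. Also
$$\mathrm{KL}\big(\mathrm{Ber}(\theta+bv_t),\mathrm{Ber}(\theta)\big)\le b^2v_t^2/(2\sigma^2)+C|v_t|^3 ,$$
and $\sum_t\mathbb E_{\mathbb Q}|v_t|^3<\infty$. So the event $F=\{R_T(\theta)>\rho\log T\}$ has $\mathbb Q(F)\to1$, and the laws of the first $T$ observations satisfy $\mathrm{KL}(\mathbb Q,\mathbb P_\theta)\le(b^2\rho'+o(1))\log T$.

The data processing inequality gives $\mathbb Q(F)\log(1/\mathbb P_\theta(F))\le\mathrm{KL}(\mathbb Q,\mathbb P_\theta)+\log2$. Finally $b^2\rho'=(\rho'-1/2)^2/(4\rho')$, and we let $\rho'$ decrease to $\rho$. The strict inequality holds because $(\sqrt\rho+\sqrt{1/2})^2<4\rho$. $\square$

For instance, take $\Theta=(1/4,3/4)$, so that $U=3$ and $\lambda_U>2/3$. At level $\delta=1/T$, two-scale aggregation has regret at most $((1+\sqrt{1/2})^2+o(1))\log T\approx2.91\log T$. The Krichevsky–Trofimov forecaster needs at least $((1+\sqrt{3/2})^2-o(1))\log T\approx4.95\log T$.

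## 6 Conclusion and future work

Under (H1) and (H2), the constant $\alpha$ is a budget shared between learning and confidence. With gradient feedback, rare large gradients cap the share of confidence at $\lambda_c$. These are the only two constraints on a bound of the form (1) against a fixed competitor, and adapting to $\alpha$ and $\delta$ costs nothing at first order.

Three questions remain open. For $a>a_c$, we do not determine $\mathcal R_T(T^{-a})$ exactly, because Theorem 9 does not apply to algorithms tuned to one level. We do not know whether full information permits $\lambda>\lambda_c$. Finally, it would be useful to reach the whole region at the computational cost of ONS, with an explicit constant $C$.

## A Proof of inequality (8)

Let $V$ have radius $\beta$, and put $w=\log(p_x/p_z)$. Since $\mathbb E_z[e^w]=1$ and $\eta\le1$, Taylor's formula gives
$$\mathbb E_z[e^{-\eta w}]=1+\mathbb E_z\big[e^{-\eta w}-1+\eta(e^w-1)\big]\le1+\frac{\eta(1+\eta)}2\,\mathbb E_z[w^2e^{|w|}].$$
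Let $S_0$ be the score at $\theta_0$, and $\Delta_\beta=\sup_{\theta\in V}\|\nabla\log p_\theta-S_0\|$. Then $\Delta_\beta\le2M$, and $\Delta_\beta\to0$ pointwise as $\beta\to0$. Moreover
$$|w|\le|S_0^\top(x-z)|+\Delta_\beta\|x-z\|,\qquad|w|\le2\beta M,\qquad p_z\le e^{\beta M}p_{\theta_0}.$$
Using $I(\theta_0)=I_d$, we obtain for $x\ne z$
$$\frac{\mathbb E_z[w^2e^{|w|}]}{\|x-z\|^2}\le1+\mathbb E_{\theta_0}\big[M^2(e^{3\beta M}-1)+(2M\Delta_\beta+\Delta_\beta^2)e^{3\beta M}\big].$$
The right side tends to 1 by dominated convergence. As $1+\eta<1+\epsilon$, inequality (8) follows. $\square$

## B Proof of inequality (12)

After a linear change of coordinates, assume $I(\theta_0)=I_d$. Truncate the score: put $S_n=S_0\mathbf 1\{\|S_0\|\le n\}$ and $A_n=\mathbb E_{\theta_0}[S_nS_n^\top]$, so that $A_n\to I_d$. For large $n$, define the bounded statistic
$$S=\theta_0+A_n^{-1}\big(S_n-\mathbb E_{\theta_0}[S_n]\big).$$
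Its covariance under $P_{\theta_0}$ is at most $A_n^{-1}$.

By (H3) and dominated convergence, $\theta\mapsto\mathbb E_\theta[S]$ is $C^1$, fixes $\theta_0$, and has Jacobian $I_d$ there. Use it as a local coordinate. This preserves null sets, (H3) near $\theta_0$ and $I(\theta_0)=I_d$. We now have $\mathbb E_\theta[S]=\theta$.

Let $x=x(\widehat P)$ be the projection of $\mathbb E_{\widehat P}[S]$ onto $V$. For $\theta\in V$, put $v=\theta-x$ and $\psi=v^\top(S-\theta)$. Then $\mathbb E_\theta[\psi]=0$, and the projection property gives $\mathbb E_{\widehat P}[\psi]\le-\|v\|^2$.

Fix $\epsilon'>0$, and take $n$ large and then $V$ small. Uniformly in $\theta$ and $\widehat P$, we have $|\psi|<1$,
$$\mathbb E_\theta[\psi^2]\le(1+\epsilon')\|v\|^2,\qquad\log(1+\psi)\ge\psi-(1+\epsilon')\psi^2/2 .$$
The Donsker–Varadhan inequality and $\log(1+z)\le z$ give
$$\mathrm{KL}(P_\theta,\widehat P)\ge\mathbb E_\theta[\log(1+\psi)]-\mathbb E_{\widehat P}[\psi]\ge\big(2-(1+\epsilon')^2\big)\frac{\|v\|^2}2 .$$
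Choosing $\epsilon'$ small enough yields (12). $\square$
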